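# Nearly minimax thresholding in supremum norm for the mean of functional data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the mean of a stochastic process from $n$ noisy trajectories observed at $m$ common points, when the mean is approximately sparse in an orthonormal basis. We construct a data-driven threshold-type estimator and prove an oracle inequality for it in the supremum norm, or in any other prescribed norm. The inequality holds for every basis and every covariance. For Gaussian data it is nonasymptotic and needs only of order $\alpha^{-1}\log^2m$ curves at confidence $1-\alpha$. Suppose that the correlation matrix of the coefficients is well conditioned. Then, for every basis, variance profile and sparsity, the supremum norm penalty is within a factor $\log\log m$ of the minimax risk with known covariance and sparsity. It is within a constant factor when $\alpha$ is polynomially small in $m$. An example shows that the factor $\log\log m$ in this comparison is sharp up to $\log\log\log m$. We also obtain confidence bands of nearly minimal width.

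## 1. Introduction

We observe
$$Y_{ij}=f(t_j)+Z_i(t_j)+\varepsilon_{ij},\qquad 1\le i\le n,\quad 1\le j\le m. \tag{1}$$
The $Z_i$ are independent copies of a centered process with finite, unknown covariance. The errors are i.i.d., centered, independent of the $Z_i$, and have variance $\sigma_\varepsilon^2>0$. On the grid write $f=\sum_k\mu_k\phi_k$, where $\phi_1,\dots,\phi_m$ are orthonormal for the empirical measure of the $t_j$.

Bunea, Wegkamp and Ivanescu (2009) threshold the least squares coefficients $\hat\mu_k$. Let $\tau_k^2=\operatorname{Var}\hat\mu_k$ and $r_k=\tau_k\,z(\alpha/2m)$, where $z(\cdot)$ is the upper normal quantile. Let $\bar f$ retain the terms of $f$ with $|\mu_k|\ge r_k$. Their Theorem 1 states that, for fixed $m$ and with limiting probability at least $1-\alpha$, their estimator $\tilde f$ satisfies
$$\max_j|\tilde f(t_j)-\bar f(t_j)|\le 3\max_k\|\phi_k\|_\infty\sum_k r_k\mathbf 1\{|\mu_k|\ge r_k\}, \tag{2}$$
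up to an arbitrarily small inflation of the $r_k$. The theorem includes a companion bound in $L_2$.

Inequality (2) is asymptotic, and its target is $\bar f$. As an estimator of $f$, any procedure that obeys (2) can miss the optimal rate by a power of $m$, as we show in Section 3. We therefore ask what the correct supremum norm oracle inequality is. Our contribution has two parts.

1. We prove an oracle inequality for $f$ itself, for an estimator that knows neither the sparsity nor the covariance. Its penalty is the value of a convex program.
2. We prove a nearly matching lower bound for each basis, each variance profile and each sparsity separately.

We now review earlier work. Oracle inequalities for thresholding go back to Donoho and Johnstone (1994). Bunea, Ivanescu and Wegkamp (2011) develop them for Gaussian processes observed at random times. Optimal rates in model (1) over smoothness classes are given by Cai and Yuan (2011) in $L_2$, and by Berger, Hermann and Holzmann (2023) in the supremum norm.

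Under sparsity, the closest results concern a single linear functional, such as $f(t_1)$. Cai and Low (2004) and Collier, Comminges and Tsybakov (2017) treat equal loadings, and Collier et al. (2018) treat adaptation. Xie and Huang (2025) find the rate for arbitrary loadings and independent noise, using thresholds that depend on the functional. Combined with a median trick and a union bound over the grid, their result determines the supremum norm risk within a factor $\sqrt{\log m}$. We reduce this factor to $\log\log m$, and allow unknown variances and correlations. For correlated noise, see Kotekal and Gao (2023) on equicorrelation, and Wang, Yang and Tsybakov (2024) on estimating the Euclidean norm.

The design of estimators by convex optimization follows Donoho (1994) and Juditsky and Nemirovski (2020). Their theory concerns convex parameter sets, whereas the convex hull of the sparse vectors is the whole space. Our lower bound describes a supremum through couplings and mutual information, a viewpoint used by Liu (2025), Zadik (2026) and Liu and Zadik (2026). The main difficulty here is to convert such a coupling into priors on exactly sparse vectors.

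Sections 2.2 and 2.3 construct the estimator. Section 2.4 gives the oracle inequality and discusses its optimality, and Section 2.5 treats confidence bands. Section 3 contains an example. The proofs are in the Appendix.

## 2. Methodology

### 2.1. Preliminaries

Throughout, $m\ge2$ and $0<\alpha\le1/8$. The letter $C$ denotes absolute constants, which may change from line to line. We write $|\cdot|_p$ for vector norms and $|\cdot|_0$ for the number of nonzero entries. We call $f$, or $\mu$, $s$-sparse if $|\mu|_0\le s$. Put
$$\hat\mu_k=\frac1{nm}\sum_{i,j}Y_{ij}\phi_k(t_j),\qquad \xi=\hat\mu-\mu .$$
Let $0<\kappa_-\le1\le\kappa_+\le m$ be the extreme eigenvalues of the *correlation* matrix of $\hat\mu$. They do not depend on how unequal the $\tau_k$ are. Both equal one in the eigenbasis of the covariance, for instance for a periodic stationary process on a regular grid in the Fourier basis. Note that $r_k\asymp\tau_k\sqrt{\log(m/\alpha)}$.

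The loss is specified by an $N\times m$ matrix $A=(a_{jk})$ of rank $m$:
$$\Big\|\sum_k\nu_k\phi_k\Big\|=\|\nu\|=|A\nu|_\infty .$$
The supremum norm on the grid corresponds to $a_{jk}=\phi_k(t_j)$ and $N=m$. Every norm is within a factor 2 of such a norm with $N\le5^m$: take as rows a $1/2$-net of the dual unit sphere.

For an integrable random variable $F$ and $0<\beta<1$, the mean of its upper $\beta$-tail is
$$[F]_\beta=\min_z\{z+\beta^{-1}\mathbb E(F-z)_+\}=\max\{\mathbb E[wF]:0\le w\le1/\beta,\ \mathbb Ew=1\}.$$
It satisfies $[F]_\beta\ge\mathbb EF$ and $\mathbb P(F>[F]_\beta)\le\beta$.

### 2.2. Threshold-type rules

Soft thresholding estimates $(A\mu)_j$ by subtracting a bounded correction from each term $a_{jk}\hat\mu_k$. We let these corrections depend freely on $j$. If they are bounded by $\lambda$, an $s$-sparse mean causes a bias of at most $2s\lambda$. Subject to this bound, we choose them to cancel as much noise as possible.

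The choice is made against a discrete reference noise. A *cell* is a pair $\ell=(k,u)$ with $1\le k\le m$ and $u\in\{1,2,4,\dots\}$. Let the variables $\zeta_\ell\in\{0,\pm1\}$ be independent and symmetric, with
$$\mathbb P(\zeta_\ell\ne0)=p_\ell=e^{-30u^2}.$$
For $s\ge1$ and positive scales $\omega=(\omega_k)$, define
$$W_\beta(s;\omega)=\inf_{h=(h_{j\ell})}\Big\{s\sup_{j,\ell}|h_{j\ell}-u\omega_ka_{jk}|+\big[\,|h\zeta|_\infty\big]_\beta\Big\}. \tag{3}$$
Set $W_\beta(s)=W_\beta(s;\tau)$ and $W_\beta(0)=0$. The quantity (3) is positive, nondecreasing in $s$ and homogeneous in $\omega$. It is also nondecreasing in each $\omega_k$, because by symmetry and convexity, shrinking columns of $h$ does not increase the second term.

Given $s$ and $\omega$, put $\lambda=2W_\beta(s;\omega)/s$. Fix an $h$ whose objective in (3) is at most $s\lambda$, making the choice homogeneous in $\omega$. Let
$$h'_{j\ell}=\operatorname{sgn}(h_{j\ell})(|h_{j\ell}|-2\lambda)_+ .$$
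Let $b_{jk}$ be the odd function that is linear between the knots $0,\omega_k,2\omega_k,4\omega_k,\dots$ and satisfies
$$b_{jk}(u\omega_k)=u\omega_ka_{jk}-h'_{j\ell}.$$
Let $\tilde b_{jk}$ be its convolution with $\mathcal N(0,\omega_k^2/32^2)$. The associated *rule*, of *level* $\lambda$, is
$$H_j(y)=\sum_k\big\{a_{jk}y_k-\tilde b_{jk}(\bar y_k)\big\}. \tag{4}$$
Here $\bar y_k$ is $y_k$ clipped to the interval $[-\hat r_k,\hat r_k]$ defined below. We write $H^0$ for the same rule without clipping. Soft thresholding at $\hat r_k$ is the case $\tilde b_{jk}(y)=a_{jk}y$ of (4), and we assign it level $\infty$.

### 2.3. Data adaptive selection of the rule

Let $M=\lceil C_0\alpha^{-1}\log^2m\rceil$, with $C_0$ a large absolute constant, and let $\beta_0=M^{-3}$. Suppose that $n\ge4M$, and divide the curves into $4M$ equal groups. Discarding a remainder changes $\tau$ by a factor at most $\sqrt2$, so we assume that there is none. From the coefficient vectors $\hat\mu^1,\dots,\hat\mu^{4M}$ of the groups, form
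$$\xi^i=(\hat\mu^{2i-1}-\hat\mu^{2i})/\sqrt{8M},\qquad 1\le i\le2M .$$
For Gaussian data, $\xi,\xi^1,\dots,\xi^{2M}$ are i.i.d.

Put $S_k^2=M^{-1}\sum_{i\le M}(\xi^i_k)^2$. Let $\hat\tau_k$ be the smallest number of the form $2^z/\sqrt n$, $z\in\mathbb Z$, with $\hat\tau_k^2\ge2S_k^2$ (take $z=0$ if $S_k=0$). Set $\hat r_k=\hat\tau_k\sqrt{2\log(m/\beta_0)}$.

The candidates are soft thresholding and the rules (4) with $\beta=\beta_0$ and $\omega=32v\hat\tau$, where $s\le m$ and $v\le2\sqrt m$ range over $\{1,2,4,\dots\}$. For a candidate $H$ of finite level $\lambda_H$, let
$$Q_H=\lambda_H+\max_{M<i\le2M}|H(\xi^i)|_\infty .$$
For soft thresholding let $Q_H=0$. In the manner of Goldenshluger and Lepski (2011), choose $\hat H$ to minimize
$$\operatorname{crit}(H)=Q_H+\max_{H':\,\lambda_{H'}\le\lambda_H}\big(|H(\hat\mu)-H'(\hat\mu)|_\infty-Q_{H'}\big)_+ .$$
Our estimator is $\hat f=\sum_k\hat\nu_k\phi_k$, where $\hat\nu$ minimizes $|A\nu-\hat H(\hat\mu)|_\infty$. In the supremum norm this simply means $\hat f(t_j)=\hat H_j(\hat\mu)$.

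### 2.4. Oracle inequalities and their optimality

For $S\subset\{1,\dots,m\}$, define the approximation error
$$B(S)=\max_j\sum_{k\notin S}|a_{jk}|\min(|\mu_k|,r_k).$$

**Theorem 1.** *If the data are Gaussian and $n\ge4M$, then for every $f$ and every covariance,*
$$\|\hat f-f\|\le C\min_S\big\{B(S)+\sqrt{\kappa_+}\,W_{\beta_0}(|S|)\big\} \tag{5}$$
*with probability at least $1-\alpha$. If the data only have finite variances, then for fixed $m$ the event (5) satisfies $\liminf_{n\to\infty}\inf_f\mathbb P_f\ge1-\alpha$.*

The choice $S=\emptyset$ involves no correlation parameter. In the supremum norm it gives
$$\max_j|\hat f(t_j)-f(t_j)|\le C\max_j\sum_k|\phi_k(t_j)|\min(|\mu_k|,r_k),$$
which contains (2), up to a constant, when $f=\bar f$. For the estimator built for the $L_2$ norm, it gives the squared error bound $C\sum_k\min(\mu_k^2,r_k^2)$. Up to a constant, this is the $L_2$ inequality for $f$ of Bunea, Wegkamp and Ivanescu (2009).

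The gain comes from the other sets $S$, and the next theorem shows that their penalty is nearly the smallest possible. Consider Gaussian data with the given covariance. Let $\mathcal R(s)$ be the infimum of all $\rho$ for which some, possibly randomized, estimator $\tilde f$ satisfies
$$\mathbb P_f(\|\tilde f-f\|>\rho)\le\alpha\quad\text{for all $s$-sparse } f.$$
This estimator may use $s$ and the covariance. Put
$$\Lambda=\log\Big(e+\frac{\log N}{\log(1/\alpha)}\Big).$$

**Theorem 2.** *For every $n$, basis, covariance and matrix $A$, all $1\le s\le m$ and all $0<\beta\le\alpha$,*
$$\mathcal R(s)\le C\sqrt{\kappa_+}\,W_\alpha(s),\qquad \sqrt{\kappa_-}\,W_\beta(s)\le C\Big(\Lambda+\frac{\log(1/\beta)}{\log(1/\alpha)}\Big)\mathcal R(s). \tag{6}$$

Since $N\ge m$, we have $\log\log(em)\le\log(1/\alpha)+\Lambda$, and hence $\log(1/\beta_0)\le C\Lambda\log(1/\alpha)$. The cost of adaptation is therefore absorbed by $\Lambda$, and Theorems 1 and 2 combine to give our main result.

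**Corollary 3.** *In both settings of Theorem 1, and with the same probability,*
$$\|\hat f-f\|\le C\min_S\Big\{B(S)+\sqrt{\kappa_+/\kappa_-}\;\Lambda\,\mathcal R(|S|)\Big\}. \tag{7}$$
*In the supremum norm, $\Lambda\le C\log\log(8m)$. If $\alpha\le m^{-a}$ for some $a>0$, then $\Lambda\le\log(e+1/a)$.*

If $f$ is $s$-sparse and $S$ is its support, then $B(S)=0$. Thus, when $\kappa_+/\kappa_-$ is bounded, a single estimator is minimax in the supremum norm up to $\log\log m$ for all $s$ at once.

The factor $\Lambda$ cannot be removed from (6).

**Theorem 4.** *Fix $\alpha$ and $n$. For infinitely many $m$ there are a basis, a covariance with $\kappa_-=\kappa_+=1$, and a sparsity $s$ such that, in the supremum norm,*
$$\frac{\log\log m}{\log\log\log m}\,\mathcal R(s)\le C_\alpha W_\alpha(s),$$
*where $C_\alpha$ depends only on $\alpha$.*

*Remark.* Theorem 1 holds for all covariances, but the optimality in (7) weakens as $\kappa_+/\kappa_-$ grows. We do not close the factor $\log\log\log m$ between Theorems 2 and 4. For a general norm, including $L_2$, our bound on $\Lambda$ is of order $\log m$. The absolute constants in our proofs are large, and we make no claim about numerical performance.

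### 2.5. Confidence bands

Take the supremum norm and a sparsity bound $s\ge1$. Let $H$ be the candidate of finite level that minimizes $\hat w_H=6s\lambda_H+Q_H$.

**Theorem 5.** *In both settings of Theorem 1, and with the same probability, the band*
$$\{H_j(\hat\mu)\pm\hat w_H,\ 1\le j\le m\}$$
*has half-width at most $C\sqrt{\kappa_+/\kappa_-}\,\Lambda\,\mathcal R(s)$, and it contains $f$ if $f$ is $s$-sparse.*

This band covers $f$ rather than a truncated surrogate. Conversely, suppose that for Gaussian data and every $s$-sparse $f$, some band both covers $f$ and has half-width at most $\rho$ with probability $1-\alpha$. Using its center as an estimator shows that $\rho\ge\mathcal R(s)$.

## 3. An example

Fix $\alpha$. Take the Fourier basis on a regular grid, uncorrelated Gaussian coefficients with $\tau_k=k^{-1/4}/\sqrt n$, and $s=\lfloor m^{1/3}\rfloor$. All errors below are in the supremum norm.

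Keeping the first $s^2$ coefficients and thresholding the others shows, by a union bound, that
$$\mathcal R(s)\le C\sqrt{\log(m/\alpha)}\Big\{\Big(\sum_{k\le s^2}\tau_k^2\Big)^{1/2}+s\tau_{s^2}\Big\}\le C\sqrt{\frac{s\log(m/\alpha)}n}.$$
By Corollary 3, $\hat f$ has error $m^{1/6}/\sqrt n$, up to logarithms, for every $s$-sparse $f$.

Now let $\mu_k=r_k/2$ for $k\le s$, and $\mu_k=0$ otherwise. Then (2) forces $\tilde f=0$. Evaluating $f$ at the point where all the cosines are maximal, we see that the error of $\tilde f$ is of order
$$s^{3/4}\sqrt{\log(m)/n}\asymp m^{1/4}\sqrt{\log(m)/n}.$$
The sample average also has error at least of order $m^{1/4}/\sqrt n$, since this is its $L_2$ error. Thus $\hat f$ improves on both by a power of $m$.

## Appendix A. Proofs

We use two standard results. The first is the entropy inequality
$$\mathbb E_PF\le\operatorname{KL}(P\|P')+\log\mathbb E_{P'}e^F .$$
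The second is the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12). Let $\epsilon_\ell$ be independent signs, let $\varphi$ be 1-Lipschitz with $\varphi(0)=0$, and let $F\ge0$ be convex and nondecreasing. Then
$$\mathbb EF\Big(\tfrac12\max_j\Big|\sum_\ell\epsilon_\ell\varphi(h_{j\ell})\Big|\Big)\le\mathbb EF\Big(\max_j\Big|\sum_\ell\epsilon_\ell h_{j\ell}\Big|\Big).$$

The first lemma shows that a rule designed for independent noise also works under unknown correlation.

**Lemma 6.** *Consider the rule built from $(s,\omega,\beta)$. Then $|\tilde b_{jk}|\le3\lambda$, and $\tilde b_{jk}$ is $9|a_{jk}|$-Lipschitz. If $\xi\sim\mathcal N(0,\Sigma)$ with $\Sigma\preceq\operatorname{diag}(\omega_k^2)/32^2$, then*
$$[\,|H^0(\xi)|_\infty]_\beta\le Cs\lambda .$$

**Proof.** By rescaling, assume that $\omega_k=1$. If $u|a_{jk}|\le\lambda$, then $|h_{j\ell}|\le2\lambda$ and $h'_{j\ell}=0$. In all cases $|ua_{jk}-h'_{j\ell}|\le3\lambda$. Hence $|b_{jk}(u)|\le3\min(\lambda,u|a_{jk}|)$ at the knots. This gives the first two claims for $b_{jk}$, and convolution preserves them.

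Let $\xi'$ be an independent centered Gaussian vector with covariance $32^{-2}I-\Sigma+\operatorname{diag}\Sigma$. Each $\xi'_k$ has variance $32^{-2}$. The vector $\xi+\xi'$ has *independent* coordinates, with variances at most $1/512$.

Round each coordinate of $\xi+\xi'$, independently and without bias, to one of its two neighbors in $\{0,\pm1,\pm2,\pm4,\dots\}$. Put $\zeta'_{(k,u)}=\pm1$ if coordinate $k$ is rounded to $\pm u$, and $\zeta'_{(k,u)}=0$ otherwise. By construction,
$$H^0(\xi)=\mathbb E[h'\zeta'\mid\xi].$$

For $u\ge2$,
$$\mathbb P(\zeta'_{(k,u)}\ne0)\le\mathbb P(|\xi_k+\xi_k'|>u/2)\le e^{-64u^2}.$$
The vector $(\zeta_{(k,u)})_u$ is zero with probability at least $1/2$, and equals each signed unit vector at $u$ with probability at least $p_\ell/4$. So the law of $(\zeta'_{(k,u)})_u$ is at most $K=2e^{30}$ times the law of $(\zeta_{(k,u)})_u$. The latter is therefore a mixture of the former, with weight $1/K$, and a symmetric law.

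Using this mixture independently for each $k$ gives a coupling with $\mathbb E[\zeta\mid\zeta']=\zeta'/K$. Jensen's inequality and the contraction principle, applied given $(|\zeta_\ell|)$, now yield
$$[\,|H^0(\xi)|_\infty]_\beta\le K[\,|h'\zeta|_\infty]_\beta\le2K[\,|h\zeta|_\infty]_\beta\le2Ks\lambda.\qquad\blacksquare$$

### A.1. Proof of Theorems 1 and 5

Suppose first that the data are Gaussian. There are $G\le C\log^2m$ candidates. Let $v^*$ be the power of two in $[\sqrt{\kappa_+},2\sqrt{\kappa_+})$, and consider the following events.

1. $\tau_k^2/2<S_k^2<2\tau_k^2$ for all $k$. This implies $\tau_k\le\hat\tau_k\le4\tau_k$ and $\hat r_k\le Cr_k$.
2. $|\xi_k|<\hat r_k$ and $|\xi_k^i|<\hat r_k$ for all $k$ and all $i>M$.
3. $|H(\xi)|_\infty<Q_H$ for every candidate of finite level.
4. $|H^0(\xi^i)|_\infty<Cs\lambda_H$ for all $i>M$ and all candidates with parameters $(s,v^*)$.

Event 1 fails with probability at most $2me^{-M/16}$, by chi-square tail bounds. Condition on $\xi^1,\dots,\xi^M$ satisfying event 1, so that the candidates are fixed. Event 2 then fails with probability at most $(M+1)\beta_0$. Event 3 fails with probability at most $G/(M+1)$, by exchangeability. Event 4 fails with probability at most $GM\beta_0$, by Lemma 6. For large $C_0$ the total is at most $\alpha$. We work on the intersection of the four events.

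For soft thresholding, event 2 gives $H(\xi)=0$. Compare $H(\mu+\xi)-A\mu$ with $H(\xi)$ term by term, using Lemma 6. For every candidate we obtain
$$|H(\hat\mu)-A\mu|_\infty\le B_H+Q_H,\qquad B_H=\max_j\sum_k\min\{6\lambda_H,\,9|a_{jk}\mu_k|,\,18|a_{jk}|\hat r_k\}. \tag{8}$$
Since $B_H$ is nondecreasing in the level, $\operatorname{crit}(\hat H)\le\operatorname{crit}(H)\le2(B_H+Q_H)$ for every $H$.

If $\lambda_{\hat H}\le\lambda_H$, then (8) bounds the error of $\hat H$ by $B_H+\operatorname{crit}(\hat H)$. Otherwise $|\hat H(\hat\mu)-H(\hat\mu)|_\infty\le\operatorname{crit}(\hat H)+Q_H$. In both cases the error of $\hat H$ is at most $4(B_H+Q_H)$. Passing to $\hat\nu$ at most doubles it, so
$$\|\hat f-f\|\le8\min_H(B_H+Q_H).$$

For $S=\emptyset$, use soft thresholding. For $S\neq\emptyset$, use the candidate $(s,v^*)$ with $s\le|S|<2s$. It satisfies
$$B_H\le12s\lambda_H+CB(S),\qquad Q_H\le Cs\lambda_H,$$
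$$s\lambda_H=2W_{\beta_0}(s;32v^*\hat\tau)\le C\sqrt{\kappa_+}\,W_{\beta_0}(|S|).$$
This proves (5). The same candidate, together with Theorem 2, gives the width bound in Theorem 5. Coverage follows from (8).

Now assume only finite variances. By the central limit theorem, $\sqrt n(\xi,\xi^1,\dots,\xi^{2M})$ converges in law to its Gaussian counterpart, and its law does not depend on $f$. Remove from events 1–4 the Gaussian null set on which some $2nS_k^2$ is an integer power of four. What remains is an open set of values of this vector, and it depends on neither $n$ nor $f$. The portmanteau theorem completes the proof. $\blacksquare$

### A.2. Proof of Theorem 2

For the first inequality, use $H^0$ with $\omega=32\sqrt{\kappa_+}\,\tau$ and $\beta=\alpha$. Its error at an $s$-sparse mean is at most $6s\lambda+|H^0(\xi)|_\infty$. Apply Lemma 6, and project on the range of $A$ as in Section 2.3.

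For the second inequality, fix $\rho>\mathcal R(s)$. Let $g\sim\mathcal N(0,I_m)$ and $y=\theta+g$. Adding independent Gaussian noise to $(\sqrt{\kappa_-}\tau_ky_k)_k$ simulates the sufficient statistic $\hat\mu$ with mean $(\sqrt{\kappa_-}\tau_k\theta_k)_k$. Replace $a_{jk}$ by $\sqrt{\kappa_-}\tau_ka_{jk}$. We then have an estimator of $A\theta$, based on $y$, whose $|\cdot|_\infty$ error is at most $\rho$ with probability at least $1-\alpha$ for every $s$-sparse $\theta$. With $x_0=\log(1/\alpha)$ and $x=\log(2/\beta)$, it suffices to show that
$$W_\beta(s;\mathbf 1)\le C\rho(\Lambda+x/x_0). \tag{9}$$

Lemmas 7 and 8 draw consequences from the existence of this estimator. Lemma 9 bounds $W_\beta$ by the norm of a conditional mean, given at most $\log N$ units of information. Lemmas 10 and 11 show that this information can be halved at a cost of $C\rho$.

**Lemma 7.** *There is a map $\psi:\mathbb R^m\to\mathbb R^N$ such that $\mathbb E|\psi(\theta+g)-A\theta|_\infty\le C\rho$ for all $s$-sparse $\theta$. Moreover, for every random vector $y$,*
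$$\mathbb E|\psi(y)|_\infty\le C\rho\{1+\operatorname{KL}(y\|g)/x_0\}.$$

**Proof.** We combine confidence levels as in Devroye et al. (2016). Fix $i\ge1$, and let $g_1,\dots,g_{2i}$ be independent copies of $g$ with average $\bar g$. If $y\sim\mathcal N(\theta,I)$, the $2i$ vectors $y+\sqrt{2i}(g_l-\bar g)$ are i.i.d. $\mathcal N(\theta,2iI)$.

Apply the rescaled estimator to each of them, and let $\psi_i$ be the coordinatewise median. Its error exceeds $\sqrt{2i}\rho$ with probability at most $(4\alpha)^i\le\alpha^{i/3}$. Let $\psi=\psi_{\hat\imath}$, where $\hat\imath$ is the least $i$ such that $|\psi_i-\psi_l|_\infty\le2\sqrt{2l}\rho$ for all $l\ge i$. Then
$$\mathbb P(|\psi-A\theta|_\infty>3\sqrt{2i}\rho)\le\sum_{l\ge i}\alpha^{l/3}\le2\alpha^{i/3}.$$
Thus $F=|\psi-A\theta|_\infty/(5\rho)$ satisfies $\mathbb EF\le C$ and $\mathbb Ee^{x_0F/6}\le Ce^{x_0/6}$. By Jensen's inequality, averaging $\psi$ over its randomization preserves both bounds. The second claim follows from the entropy inequality with $\theta=0$. $\blacksquare$

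**Lemma 8.** *Let $\theta$ have independent coordinates, with $\mathbb E|\theta|_0\le s/4$ and $\mathbb E\cosh(z\theta_k)\le e^{z^2/8}$ for all $z$ and $k$. Then $\mathbb E\|\theta-\mathbb E\theta\|\le C\rho$.*

**Proof.** By symmetrization, we may assume that the coordinates are symmetric and bound $\mathbb E\|\theta\|$. Let $y=\theta+g$, and let $\theta'$ be a conditionally independent copy of $\theta$ given $y$. The pairs $(\theta_k,\theta_k')$ are independent. Put $\Delta=\theta-\theta'$, and let $K$ count the nonzero pairs, so that $\mathbb EK\le s/2$.

On $\{K\le s\}$ both vectors are $s$-sparse. Comparing each with $\psi(y)$ gives $\mathbb E\|\Delta\|\mathbf 1\{K\le s\}\le C\rho$.

Let $\Delta^{-k}$ be $\Delta$ with coordinate $k$ set to zero. Then
$$(K-1)\Delta=\sum_k\mathbf 1\{(\theta_k,\theta_k')\ne0\}\Delta^{-k}.$$
The two factors in each term are independent, and $\mathbb E\|\Delta^{-k}\|\le\mathbb E\|\Delta\|$ by Jensen's inequality. Hence
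$$s\,\mathbb E\|\Delta\|\mathbf 1\{K>s\}\le\mathbb EK\cdot\mathbb E\|\Delta\|\le\tfrac s2\,\mathbb E\|\Delta\|.$$
It follows that $\mathbb E\|\Delta\|\le C\rho$.

Next, $\mathbb E[\theta'_k\mid y]=L_k'(y_k)$, where
$$L_k(z)=\log\frac{\mathbb E\cosh(z\theta_k)e^{-\theta_k^2/2}}{\mathbb Ee^{-\theta_k^2/2}} .$$
This function is even and convex. Chebyshev's association inequality gives $0\le L_k(z)\le z^2/8$. So $0\le L_k'(z)\le L_k(2z)/z\le z/2$ for $z>0$. If $\varphi$ is the standard normal density and $a\ge0$, then
$$\mathbb EL_k'(a+g_k)=\int_0^\infty L_k'(z)\{\varphi(z-a)-\varphi(z+a)\}\,dz\in[0,a/2].$$
Thus $\mathbb E[\Delta_k\mid\theta]$ equals $\theta_k$ times a factor in $[1/2,1]$ that depends only on $|\theta_k|$. Symmetry and convexity give $\mathbb E\|\theta\|\le2\mathbb E\|\Delta\|$. $\blacksquare$

From now on we keep only the cells with $u\le u^*$, and write $W^*$ for the corresponding value of (3) with $\omega=\mathbf 1$. Setting $h_{j\ell}=ua_{jk}$ on the other cells shows that $W_\beta(s;\mathbf 1)\le W^*+o(1)$ as $u^*\to\infty$. It is therefore enough to bound $W^*$ uniformly in $u^*$. For a vector $d$ indexed by cells, let $(Td)_k=\sum_uu\,d_{(k,u)}$.

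**Lemma 9.** *There are a random pair $\Omega=(J,X)$, with $J\in\{1,\dots,N\}$ and $X_\ell\in\{0,\pm1\}$, and a vector $c=c(\Omega)$, such that $D=X+c$ satisfies:*

- *(a) $W^*\le\mathbb E\|T\,\mathbb E[D\mid J]\|$;*
- *(b) $\mathbb E|X|_1\le s$, $\ \mathbb E|c|_1\le2s$ and $|c_\ell|\le2p_\ell$;*
- *(c) $\log\mathbb Ee^{\langle z,D\rangle}\le x+\sum_\ell p_\ell(\cosh3z_\ell-1)$ for every $z$.*

**Proof.** *Duality.* By symmetry, $[\,|h\zeta|_\infty]_\beta\le[\max_j(h\zeta)_j]_{\beta/2}$. The right side is the maximum of $\mathbb E^*(h\zeta)_J$ over random indices $J\in\{0,\dots,N\}$, coupled with $\zeta$, such that $\mathbb P(J\ne0)=\beta/2$. Here $\mathbb E^*$ denotes expectation given $J\ne0$.

Write $h=AT-b$ with $|b_{j\ell}|\le\lambda$. The couplings form a polytope, so linear programming duality provides one for which $d=\mathbb E[\zeta\mid J]$ satisfies
$$0\le W^*\le\mathbb E^*(ATd)_J+\inf_{\lambda\ge0}\lambda\,(s-\mathbb E^*|d|_1).$$
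Consequently $\mathbb E^*|d|_1\le s$ and $W^*\le\mathbb E^*\|Td\|$.

*Selection.* On $\{J=0\}$ put $X=0$. On $\{J\ne0\}$, whenever $\zeta_\ell=\operatorname{sgn}d_\ell\neq0$, put $X_\ell=\zeta_\ell$ with probability $|d_\ell|/\mathbb P(\zeta_\ell=\operatorname{sgn}d_\ell\mid J)$. In all other cases put $X_\ell=0$. Then $\mathbb E[X\mid J]=d$ on $\{J\neq0\}$, and $\mathbb E|X|_1\le\beta s/2$.

*Recoupling.* Consider all couplings $(X,\zeta')$ with the same marginals as $(X,\zeta)$ such that $X_\ell\in\{0,\zeta'_\ell\}$ for every $\ell$. Choose one of maximal entropy.

Given $X_\ell=0$ and the other coordinates $\zeta'_{-\ell}$, the variables $\zeta_\ell'$ and $X$ are then independent. Otherwise we could redraw $\zeta'_\ell$, on $\{X_\ell=0\}$, from its law given $X_\ell=0$ and $\zeta'_{-\ell}$. This would preserve both marginals and the constraint, and would increase the entropy.

Since $\mathbb E[\zeta'_\ell\mid\zeta'_{-\ell}]=0$, it follows that
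$$\mathbb E[\zeta'_\ell\mid X,\zeta'_{-\ell}]=X_\ell-\mathbf 1\{X_\ell=0\}\frac{\mathbb E[X_\ell\mid\zeta'_{-\ell}]}{\mathbb P(X_\ell=0\mid\zeta'_{-\ell})}.$$
The modulus of the last term is at most $(p_\ell/2)/(1-p_\ell)\le p_\ell$, and its expected modulus is at most $\mathbb E|X_\ell|$. Hence $\mathbb E[\zeta'\mid X]=X+c'$, with $|c'_\ell|\le p_\ell$ and $\mathbb E|c'|_1\le\beta s/2$.

Take $\zeta'$ conditionally independent of $(J,\zeta)$ given $X$, and put
$$D=\mathbb E[\zeta'\mid J,X]-\mathbb E[\zeta'\mid J]+\mathbb E[\zeta\mid J].$$
Then $\mathbb E[D\mid J]=d$. On $\{J\ne0\}$ we have $D=X+c$ with $c=c'-\mathbb E[c'\mid J]$. The inequalities of Hölder and Jensen give
$$\mathbb Ee^{\langle z,D\rangle}\le\mathbb Ee^{3\langle z,\zeta\rangle}\le\exp\sum_\ell p_\ell(\cosh3z_\ell-1).$$
Finally, condition on $J\ne0$. This multiplies expectations of nonnegative variables by at most $2/\beta=e^x$, and (a)–(c) follow. $\blacksquare$

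For any variable $U$ jointly distributed with $\Omega$, define
$$\mathcal I(U)=I(\Omega;U)+x,\qquad\Phi(U)=\mathbb E\|T\,\mathbb E[D\mid U]\|,$$
where $I$ is mutual information. Apply the entropy inequality to the conditional law of $\Omega$ given $U$, and use (c). For every bounded $z=z(U)$ we get
$$\mathbb E\langle z,D\rangle\le\mathcal I(U)+\mathbb E\sum_\ell p_\ell(\cosh3z_\ell-1). \tag{10}$$

Put $q_\ell=e^{-5u^2}$. The next step reveals cells until every remaining cell is unlikely to be occupied. It resembles the density-restoring partitions of Göös, Pitassi and Watson (2017).

**Lemma 10.** *For every $U$ there is a variable $V$, of which $U$ is a function, with $\mathbb E[D\mid V]=R+w$. Here $R$ and $w$ are functions of $V$, with $R_\ell\in\{0,\pm1\}$, $|w_\ell|\le2q_\ell$, and*
$$\mathbb E(|R|_1+|w|_1)\le3s,\qquad\mathbb E\sum_\ell\big(u^2|R_\ell|+w_\ell^2/q_\ell\big)\le C\,\mathcal I(U).$$

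**Proof.** Start from $U$. As long as some unrevealed cell satisfies
$$\pi:=\mathbb P(X_\ell\ne0\mid\text{current information})>q_\ell,$$
reveal $X_\ell$ for the first such cell. Let $V$ consist of $U$ and all the answers. Let $R$ equal $X$ on the revealed cells and zero elsewhere. Then $w=\mathbb E[X-R+c\mid V]$ satisfies $|w_\ell|\le q_\ell+2p_\ell\le2q_\ell$. The bound on $\mathbb E(|R|_1+|w|_1)$ follows from (b).

Put $\gamma=\mathbb E\sum_\ell u^2|R_\ell|$. Each answer has conditional entropy at most $\pi\log(2e/\pi)\le7u^2\pi$. By the chain rule,
$$\mathcal I(V)\le\mathcal I(U)+7\gamma .$$
Apply (10) to $V$ with $z_\ell=10u^2R_\ell$. We have $R_\ell D_\ell\ge0.9|R_\ell|$ and $p_\ell\cosh(30u^2)\le1$, so $9\gamma\le\mathcal I(V)+\gamma$. Together these inequalities give
$$\gamma\le\mathcal I(U),\qquad\mathcal I(V)\le8\,\mathcal I(U).$$

Apply (10) to $V$ again, now with $z_\ell=\mathbf 1\{R_\ell=0\}w_\ell/(6q_\ell)$. Here $|3z_\ell|\le1$, so $p_\ell(\cosh3z_\ell-1)\le9p_\ell z_\ell^2\le z_\ell w_\ell/2$. Therefore
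$$\mathbb E\sum_{\ell:R_\ell=0}w_\ell^2/q_\ell\le12\,\mathcal I(V).$$
Each remaining cell has $w_\ell^2/q_\ell\le1$, so these cells contribute at most $\gamma$. $\blacksquare$

**Lemma 11.** *Every $U$ satisfies $\Phi(U)\le C\rho\,\mathcal I(U)/x_0$. Moreover, there is a variable $U'$ with*
$$\mathcal I(U')\le\tfrac12\mathcal I(U)+Cx,\qquad\Phi(U)\le\Phi(U')+C\rho .$$

**Proof.** Take $V,R,w$ from Lemma 10. Let $\eta\in(0,1]$ be a small absolute constant, and put
$$K=1+\lfloor4(|R|_1+|w|_1)/s\rfloor .$$
Then $\mathbb EK\le13$, so the entropy of $K$ is at most $C$. Given $V$, we encode $TR$ and $Tw$ in $s$-sparse vectors.

Split $\eta TR=\theta^1+\dots+\theta^K$ into $s$-sparse vectors with disjoint supports. Because the values $u$ are dyadic,
$$\sum_{i=1}^K|\theta^i|_2^2\le4\eta^2\sum_\ell u^2|R_\ell|. \tag{11}$$

Next let $\theta$ have independent coordinates, with $\theta_k=\eta u\operatorname{sgn}w_{(k,u)}$ with probability $|w_{(k,u)}|/K$ for each $u$, and $\theta_k=0$ otherwise. Its mean is $\eta Tw/K$, and its expected support size is at most $s/4$. For integers $i\ge1$,
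$$\mathbb E[\theta_k^{2i}\mid V]\le2\sum_uu^{2i}e^{-5u^2}\le2\,i!\,4^{-i}\sum_ue^{-u^2}\le i!\,4^{-i}.$$
Hence $\mathbb E[\cosh(z\theta_k)\mid V]\le e^{z^2/8}$. Let $\theta^0$ have the law of $\theta$ conditioned on $|\theta|_0\le s$, an event of probability at least $3/4$. By Lemma 8,
$$\mathbb E\big[\|\theta^0-\eta Tw/K\|\,\big|\,V\big]\le C\rho. \tag{12}$$

For $0\le i\le K$ let $y^i=\theta^i+g^i$, with independent standard Gaussian vectors $g^i$. Let $\delta_i$ be the Kullback–Leibler divergence of the law of $y^i$ given $V$ from that of $g$. For $i\ge1$ we have $\delta_i=|\theta^i|_2^2/2$.

To bound $\delta_0$, work given $V$ and let $\tilde\theta_k$ be an independent copy of $\theta_k$. The chi-square divergence of $\theta_k+g_k$ from $g_k$ is
$$\mathbb Ee^{\theta_k\tilde\theta_k}-1\le\big(\mathbb E|\theta_k|e^{\theta_k^2/2}\big)^2\le\frac{\eta^2}{K^2}\sum_u\frac{w_{(k,u)}^2}{q_{(k,u)}}.$$
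The last step uses the Cauchy–Schwarz inequality and $\sum_uu^2e^{-4u^2}\le1$. The density of $y^0$ is at most $4/3$ times that of $\theta+g$. Since $\operatorname{KL}\le\log(1+\chi^2)$, we obtain
$$\delta_0\le1+\eta^2K^{-2}\sum_\ell w_\ell^2/q_\ell .$$
Combining this with (11) and Lemma 10, we can fix $\eta$ so that
$$\mathbb E\Big[K\delta_0+\sum_{i=1}^K\delta_i\Big]\le13+\tfrac12\mathcal I(U). \tag{13}$$

Put $U'=(K,y^0,\dots,y^K)$. Then $\Omega\to V\to U'$ is a Markov chain. Data processing and (13) give
$$I(\Omega;U')\le I(V;U')\le C+\mathbb E\sum_{i=0}^K\delta_i\le C+\tfrac12\mathcal I(U).$$
This is the required bound on $\mathcal I(U')$.

Now consider the following function of $U'$:
$$\Psi=\eta^{-1}\Big\{K\psi(y^0)+\sum_{i=1}^K\psi(y^i)\Big\}.$$
By Lemma 7, (12) and $\mathbb EK\le13$,
$$\mathbb E\big|\Psi-AT\,\mathbb E[D\mid V]\big|_\infty\le C\rho.$$
Therefore $\Phi(U)\le\Phi(V)\le\mathbb E|\Psi|_\infty+C\rho$.

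Taking the conditional expectation given $U'$ inside the last display, and using the Markov property, gives $\mathbb E|\Psi|_\infty\le\Phi(U')+C\rho$. Alternatively, the second part of Lemma 7 and (13) give $\mathbb E|\Psi|_\infty\le C\rho\,\mathcal I(U)/x_0$, because $\mathcal I(U)\ge x_0$. These two bounds prove the remaining claims. $\blacksquare$

To finish the proof, start from $U_0=J$, for which $\mathcal I(U_0)\le\log N+x$. Applying Lemma 11 repeatedly produces variables $U_i$ with $\mathcal I(U_i)\le2^{-i}\log N+Cx$. By Lemma 9(a),
$$W^*\le\Phi(U_0)\le Ci\rho+C\rho\,\mathcal I(U_i)/x_0 .$$
The choice $i=\lceil\log_2(2+\log N/x_0)\rceil\le C\Lambda$ gives (9). $\blacksquare$

### A.3. Proof of Theorem 4

*Construction.* Let $L$ be large, and put $d_l=L^{4l}$, $s=d_1+\dots+d_L$ and $m=2^s$. Then $L\asymp\log\log m/\log\log\log m$. Label the design points by $\sigma=(\sigma^1,\dots,\sigma^L)$, with $\sigma^l\in\{\pm1\}^{d_l}$.

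To each possible value $\pi$ of the prefix $\sigma^{<l}=(\sigma^1,\dots,\sigma^{l-1})$, attach the block $\mathcal B(\pi)$ of the $d_l$ functions
$$\sigma\mapsto\mathbf 1\{\sigma^{<l}=\pi\}\,\sigma^l_i,\qquad1\le i\le d_l .$$
All these functions are mutually orthogonal. Normalize them and complete them to a basis.

Take independent Gaussian coefficients. Choose the $\tau_k$ so that, with $\theta_k=\mu_k/\tau_k$, the blocks contribute
$$\sum_{l=1}^Ld_l^{-1}\langle\sigma^l,\theta_{\mathcal B(\sigma^{<l})}\rangle$$
to $f(\sigma)$. Make the other variances so small that least squares estimation of those coefficients causes an error of at most 1 with probability $1-\alpha/4$. These variances are realized in (1) when $\sigma_\varepsilon$ is small enough.

*Lower bound on $W_\alpha(s)$.* Construct a random design point $J=\sigma$ level by level. Let $\sigma^l_i=\zeta_{(k,1)}$, where $k$ is the $i$th member of $\mathcal B(\sigma^{<l})$, and use an independent fair sign if this value is zero. Given $J$, these $s$ cells have means $e^{-30}\sigma_i^l$, and all other cells have mean zero.

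If $\lambda$ denotes the supremum in (3), then
$$[\,|h\zeta|_\infty]_\alpha\ge\mathbb E(h\zeta)_J\ge e^{-30}(L-s\lambda).$$
Hence $W_\alpha(s)\ge e^{-30}L$.

*Upper bound on $\mathcal R(s)$.* Let $\theta$ be $s$-sparse, and let $y=\theta+g$ be the standardized coefficients. Put $\delta=C_1/L^2\le1$, where $C_1$ is large and depends only on $\alpha$. On a block $\mathcal B$ of level $l$, estimate $\theta_{\mathcal B}$ by $y_{\mathcal B}$ if $|y_{\mathcal B}|_2^2>(1+\delta)d_l$, and by zero otherwise.

Level $l$ has at most $4^{d_{l-1}}$ blocks, and $\delta^2d_l=C_1^2d_{l-1}$. By Gaussian and chi-square tail bounds, with probability at least $1-\alpha/4$ every block satisfies
$$\big||g_{\mathcal B}|_2^2-d_l\big|\le\delta d_l,\qquad|\langle g_{\mathcal B},\theta_{\mathcal B}\rangle|\le\delta\sqrt{d_l}\,|\theta_{\mathcal B}|_2 .$$
On this event every retained block has $\theta_{\mathcal B}\ne0$, and every discarded block has $|\theta_{\mathcal B}|_2\le3\sqrt{\delta d_l}$.

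Fix a design point $\sigma$. The discarded blocks on its path contribute at most $3L\sqrt\delta=3\sqrt{C_1}$ to the error. The deepest retained block on the path contributes at most $\sqrt2$.

Every other retained block on the path contributes $d_l^{-1}\langle\sigma^l,g_{\mathcal B(\sigma^{<l})}\rangle$. Here $\sigma^1,\dots,\sigma^l$ are determined by the deepest retained block, which is one of at most $s$ blocks with $\theta_{\mathcal B}\neq0$. So, over all $\sigma$, these contributions belong to a fixed list of at most $sL$ centered Gaussian variables, each of variance at most $L^{-4}$. With probability at least $1-\alpha/4$, the sum of any $L$ of them has modulus at most $L^{-1}\sqrt{2\log(4sL/\alpha)}$. This is at most 1 for large $L$.

Thus $\mathcal R(s)$ is bounded by a constant depending only on $\alpha$, which proves the theorem. $\blacksquare$

## References

- Berger, M., Hermann, P. and Holzmann, H. (2023). From dense to sparse design: optimal rates under the supremum norm for estimating the mean function in functional data analysis. Preprint.
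- Bunea, F., Ivanescu, A. E. and Wegkamp, M. H. (2011). Adaptive inference for the mean of a Gaussian process in functional data. *J. R. Stat. Soc. B* 73, 531–558.
- Bunea, F., Wegkamp, M. H. and Ivanescu, A. E. (2009). Adaptive inference for the mean of a stochastic process in functional data. arXiv:0905.3091.
- Cai, T. T. and Low, M. G. (2004). Minimax estimation of linear functionals over nonconvex parameter spaces. *Ann. Statist.* 32.
- Cai, T. T. and Yuan, M. (2011). Optimal estimation of the mean function based on discretely sampled functional data: phase transition. *Ann. Statist.* 39.
- Collier, O., Comminges, L. and Tsybakov, A. B. (2017). Minimax estimation of linear and quadratic functionals on sparsity classes. *Ann. Statist.* 45.
- Collier, O., Comminges, L., Tsybakov, A. B. and Verzelen, N. (2018). Optimal adaptive estimation of linear functionals under sparsity. *Ann. Statist.* 46.
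- Devroye, L., Lerasle, M., Lugosi, G. and Oliveira, R. I. (2016). Sub-Gaussian mean estimators. *Ann. Statist.* 44.
- Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Ann. Statist.* 22.
- Donoho, D. L. and Johnstone, I. M. (1994). Ideal spatial adaptation by wavelet shrinkage. *Biometrika* 81, 425–455.
- Goldenshluger, A. and Lepski, O. (2011). Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality. *Ann. Statist.* 39.
- Göös, M., Pitassi, T. and Watson, T. (2017). Query-to-communication lifting for BPP. *Proc. FOCS*.
- Juditsky, A. and Nemirovski, A. (2020). On polyhedral estimation of signals via indirect observations. *Electron. J. Stat.* 14.
- Kotekal, S. and Gao, C. (2023). Sparsity meets correlation in Gaussian sequence model. arXiv:2312.09356.
- Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.
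- Liu, J. (2025). Simple and sharp generalization bounds via lifting. Preprint.
- Liu, J. and Zadik, I. (2026). A Bayesian proof of the Bernoulli theorem. arXiv:2608.11031.
- Wang, Y., Yang, P. and Tsybakov, A. B. (2024). Minimax estimation of functionals in sparse vector model with correlated observations. arXiv:2407.14778.
- Xie, J. and Huang, D. (2025). Minimax and adaptive estimation of general linear functionals under sparsity. arXiv:2509.25595.
- Zadik, I. (2026). A Bayesian proof and interpretation of Talagrand's majorizing measure theorem. arXiv:2605.30321.
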